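\documentclass[10pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hP}{\widehat P}
\newcommand{\hH}{\widehat H}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}

\title{TUSLA without smoothness: Sharp Wasserstein rates for tamed stochastic gradient Langevin algorithms}
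\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a neural network is non-convex, its gradient grows superlinearly and, for ReLU activations, this gradient has jumps. For locally Lipschitz gradients, \citet{tusla} proved that the tamed unadjusted stochastic Langevin algorithm (TUSLA) approximates the Gibbs measure with order $1/2$ in $W_1$ and order $1/4$ in $W_2$. Order one has since been reached by related schemes, under smoothness or convexity assumptions. We show that neither is needed. For a dissipative potential whose gradient is only measurable and of polynomial growth, TUSLA with a square-root denominator has order one in $W_p$ for every $p$, uniformly in time and without logarithmic loss, provided that the stochastic gradient has $2p+2$ moments. The original TUSLA has order $1/2$ in $W_p$. Both orders are exact for every potential in the original framework. The results extend to the excess risk and cover the empirical risk of deep ReLU networks. The proof compares the algorithm with a corrected Gibbs density, for which the leading error term cancels because the drift is a gradient.
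\end{abstract}

\section{Introduction}

A non-convex function $u:\R^d\to\R$ can be minimized approximately by sampling from $\pi_\beta(\mathrm d\theta)\propto e^{-\beta u(\theta)}\dd\theta$ with $\beta$ large, see \citet{raginsky}. This measure is invariant for the Langevin SDE
\[
\mathrm dZ_t=-\nabla u(Z_t)\dd t+\sqrt{2\beta^{-1}}\dd B_t ,
\]
which suggests algorithms of the form
\begin{equation}\label{eq:scheme}
\theta^\la_0=\theta_0,\qquad
\theta^\la_{n+1}=\theta^\la_n-\la H_\la(\theta^\la_n,X_{n+1})+\sqrt{2\la\beta^{-1}}\,\xi_{n+1}.
\end{equation}
Here $\la>0$ is the stepsize, $(X_n)$ is a stream of data and the $\xi_n$ are standard Gaussian vectors. If $H_\la$ is an unbiased estimator of $\nabla u$, this is the stochastic gradient Langevin dynamics (SGLD) of \citet{welling}.

Neural networks pose two difficulties. The first is superlinear growth of the gradient, under which the moments of Euler schemes can explode \citep{hjk11}. Taming removes this instability by dividing the drift by a growing factor \citep{hjk12,sabanis,tula}. \citet{tusla} combined taming with stochastic gradients and a high-order penalty. For the resulting algorithm, TUSLA, their main theorem and its corollary bound the long-time error by $C\la^{1/2}$ in $W_1$ and by $C\la^{1/4}$ in $W_2$. Recently \citet{relta} obtained $C\la$ in both distances for a different denominator, assuming that $\nabla u$ is twice continuously differentiable.

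The second difficulty is that $\nabla u$ need not be continuous. Here the known rates are much weaker. For potentials which are non-smooth, non-convex and of superquadratic growth, the best $W_2$ order we know of is $1/4$, proved by \citet{sgtula} for exact subgradients of semi-convex potentials.

This article shows that roughness of $\nabla u$ has no effect on the Wasserstein order. If a scheme of the form \eqref{eq:scheme} is stable and its mean drift is within $O(\la^\alpha)$ of $\nabla u$, with $\alpha\le1$, then its long-time error in $W_p$ is $O(\la^\alpha)$. The potential only has to be locally Lipschitz and dissipative, with a polynomially bounded gradient.

We use the following notation. The law of a random variable $Y$ is $\law(Y)$. We write $\mu(f)=\int f\dd\mu$, and use the same symbol for an absolutely continuous measure and its density. For $p\ge1$,
\[
W_p(\mu,\mu')=\inf\big\{(\E|Y-Y'|^p)^{1/p}:\ \law(Y)=\mu,\ \law(Y')=\mu'\big\},
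\qquad V_p(\theta)=(1+|\theta|^2)^{p/2}.
\]
For a signed measure, $\|\mu\|_{\TV}=|\mu|(\R^d)$ and $\|\mu\|_{V_p}=|\mu|(V_p)$. The ball with centre $x$ and radius $a$ is $B(x,a)$, and ``a.e.'' refers to Lebesgue measure. The positive constants $C,c$ may change from line to line. They never depend on $\la$, $n$ or $\theta_0$.

\section{Main results and assumptions}

Fix $\beta>0$. Throughout, $(X_n)_{n\ge0}$ is an i.i.d.\ sequence in $\R^m$ and $(\xi_n)_{n\ge1}$ is an i.i.d.\ standard Gaussian sequence in $\R^d$. The two sequences and $\theta_0$ are independent. The map $H_\la:\R^d\times\R^m\to\R^d$ is Borel, and $P$ is the transition kernel of \eqref{eq:scheme}.

\subsection{Assumptions and key observations}\label{sec:ass}

The first assumption concerns the potential and the second concerns the scheme. They involve constants $A\in(0,1)$, $B>0$ and $L,l\ge1$.

\begin{assumption}\label{A1}
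The function $u$ is locally Lipschitz and, for a.e.\ $\theta$,
\[
|\nabla u(\theta)|\le L(1+|\theta|)^l,\qquad \ip{\theta}{\nabla u(\theta)}\ge A|\theta|^2-B .
\]
\end{assumption}

\begin{assumption}\label{A2}
There are $p\ge2$, $\alpha\in(0,1]$, $\la_{\max}\in(0,1]$ and a Borel function $V$ with $L^{-1}V_p\le V\le LV_p$ such that, for $0<\la\le\la_{\max}$,
\begin{enumerate}
\item[(i)] $\big(\E|H_\la(\theta,X_0)|^{2p+2}\big)^{1/(2p+2)}\le L(1+|\theta|)^l$ for every $\theta$;
\item[(ii)] $|\E H_\la(\theta,X_0)-\nabla u(\theta)|\le L\la^\alpha(1+|\theta|)^l$ for a.e.\ $\theta$;
\item[(iii)] $PV\le(1-A\la)V+B\la$.
\end{enumerate}
\end{assumption}

Neither assumption compares the gradient at two different points. For TUSLA, both follow from a condition on the untamed stochastic gradient $H$.

\begin{assumption}\label{A3}
The map $H:\R^d\times\R^m\to\R^d$ is Borel. There are $r,A_0,B_0>0$ and a function $K$ with $\E K(X_0)<\infty$ such that, for all $\theta$ and $x$,
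\[
|H(\theta,x)|\le K(x)(1+|\theta|)^{2r+1},\qquad \ip{\theta}{h(\theta)}\ge A_0|\theta|^{2r+2}-B_0,
\]
where $h(\theta)=\E H(\theta,X_0)$. Moreover $h=\nabla u$ a.e., for a locally Lipschitz function $u$.
\end{assumption}

\begin{remark}\label{rem:source}
Suppose that, for some $\eta\in(0,1)$ and $0\le r_0<r$,
\begin{equation}\label{eq:reg}
H(\theta,x)=G(\theta,x)+\eta\theta|\theta|^{2r},\qquad |G(\theta,x)|\le K(x)(1+|\theta|)^{2r_0+1}.
\end{equation}
Then the two inequalities of Assumption~\ref{A3} hold with $A_0=\eta/2$ and with $K+1$ in place of $K$. The framework of \citet{tusla} is a special case. It requires in addition that $r\ge r_0+3/2$ and that $G$ be polynomially Lipschitz in $\theta$, and it uses moments of $K(X_0)$ and $\theta_0$ up to order $16(2r+1)$.
\end{remark}

\subsection{The algorithms and main results}\label{sec:main}

\begin{definition}\label{def:tusla}
Under Assumption~\ref{A3} and for $\alpha\in\{1/2,1\}$, $\mathrm{TUSLA}_\alpha$ is the scheme \eqref{eq:scheme} with
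\[
H_\la(\theta,x)=\frac{H(\theta,x)}{T_\la(\theta)},\qquad T_\la(\theta)=\big(1+\la^\alpha|\theta|^{4\alpha r}\big)^{1/(2\alpha)} .
\]
\end{definition}

For $\alpha=1/2$ the denominator is $1+\sqrt\la|\theta|^{2r}$, and we recover the algorithm of \citet{tusla}. For $\alpha=1$ it is $(1+\la|\theta|^{4r})^{1/2}$, the form used with exact gradients by \citet{mtula}.

\begin{proposition}\label{prop:verify}
Let Assumption~\ref{A3} hold, let $p\ge2$ and suppose that $\E K(X_0)^{2p+2}<\infty$. Then $\mathrm{TUSLA}_\alpha$ satisfies Assumptions~\ref{A1} and~\ref{A2} with these $p,\alpha$ and some $\la_{\max}>0$. Under \eqref{eq:reg} one can take $\la_{\max}=1$.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are $C,c>0$, depending only on $d,\beta,p,\alpha,A,B,L,l$, with the following property. For every $0<\la\le\la_{\max}$, the chain \eqref{eq:scheme} has a unique invariant law $\pi^\la_\beta$, which satisfies
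\[
W_p(\pi_\beta^\la,\pi_\beta)\le C\la^\alpha,
\]
and for every $n\ge0$,
\begin{equation}\label{eq:main}
W_p\big(\law(\theta^\la_n),\pi_\beta\big)\le C\la^\alpha+Ce^{-c\la n}\big(\E V_p(\theta_0)\big)^{1/p}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tusla}
Under the hypotheses of Proposition~\ref{prop:verify}, \eqref{eq:main} holds for $\mathrm{TUSLA}_\alpha$. In particular, if $\E|\theta_0|^p<\infty$, then $\mathrm{TUSLA}_1$ reaches accuracy $\eps$ in $W_p$ after $O(\eps^{-1}\log(1/\eps))$ iterations. In the framework of \citet{tusla}, the original algorithm has order $1/2$ in $W_p$ for $1\le p\le16r+7$ and all $\la\in(0,1]$.
\end{corollary}

These orders cannot be improved. The hypotheses of the next theorem hold for every potential in the framework of \citet{tusla}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{A3} hold with $\E K(X_0)^{4r+8}<\infty$. Suppose that $f(\theta)=\ip{\theta}{h(\theta)}$ is locally Lipschitz with $|\nabla f(\theta)|\le C(1+|\theta|)^{2r+1}$ a.e. Then $\mathrm{TUSLA}_\alpha$ satisfies
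\[
\liminf_{\la\to0}\la^{-\alpha}\,W_1(\pi_\beta^\la,\pi_\beta)>0 .
\]
\end{theorem}

We next turn to optimization, and write $u_\star=\inf u$. In the excess risk bound of \citet[Theorem~2]{tusla}, the discretization contributes a term of order $\la^{1/4}$.

\begin{theorem}\label{thm:risk}
Let Assumption~\ref{A3} hold with $\E K(X_0)^{4r+6}<\infty$, let $\beta\ge1$, and take $\la_{\max}$ from Proposition~\ref{prop:verify} with $p=2r+2$. Then, for $0<\la\le\la_{\max}$ and $n\ge0$, $\mathrm{TUSLA}_\alpha$ satisfies
\[
\E u(\theta_n^\la)-u_\star\le C\big(\la^\alpha+e^{-c\la n}\big)\E V_{2r+2}(\theta_0)+\frac{d\log\beta+C_0}{\beta},
\]
where $C_0$ depends only on $u$.
\end{theorem}

In total variation the regularity of $u$ does matter, and the proof identifies exactly how much of it is needed for order one.

\begin{theorem}\label{thm:tv}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\alpha=1$. Then $\|\pi^\la_\beta-\pi_\beta\|_{\TV}\le C\sqrt\la$. Moreover, $\|\pi^\la_\beta-\pi_\beta\|_{\TV}=O(\la)$ as $\la\to0$ if and only if the distribution $\Delta e^{-\beta u}$ is a finite signed measure.
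\end{theorem}

\section{Comparison with related work and our contributions}

Table~\ref{tab:comp} lists the closest results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Regularity & Convexity & Oracle & Order\\
\midrule
\citet{tusla} & $\nabla u$ locally Lipschitz & none & stochastic & $1/4$ in $W_2$\\
\citet{relta} & $\nabla u\in C^2$ & none & stochastic & $1$ in $W_2$\\
\citet{paulin} & $\nabla u$ Lipschitz & strong & stochastic & $1$ in $W_2$\\
\citet{xin} & non-smooth & strong & proximal & nearly $1$ in $W_2$\\
\citet{sgtula} & $u$ semi-convex & at infinity & exact & $1/4$ in $W_2$\\
Theorem~\ref{thm:main}, $\alpha=1$ & $\nabla u$ measurable & none & stochastic & $1$ in $W_p$\\
\bottomrule
\end{tabular}
\caption{Orders of the long-time error in the stepsize.}\label{tab:comp}
\end{table}

Among results for smooth non-convex potentials, the nearest is that of \citet{relta}. They prove order one in $W_1$ and $W_2$ for a tamed stochastic gradient scheme. Their oracle may be non-smooth, but its mean must be $C^2$ with polynomial bounds on the derivatives. They also identify the $\sqrt\la$ in the TUSLA denominator as a limit on its accuracy and observe this numerically. Theorem~\ref{thm:main} removes both derivatives of the drift, as well as its continuity, and covers all $p$. Theorem~\ref{thm:lower} proves the limitation for the whole original class. Other results of order one, or nearly so, are due to \citet{mtula}, \citet{liwang}, \citet{ju}, \citet{ktula} and \citet{ntousis}. All of them use at least a locally Lipschitz gradient. \citet{relu} allow discontinuous stochastic gradients in TUSLA, under a continuity-in-average condition which keeps the mean drift locally Lipschitz, and obtain orders $1/2$ in $W_1$ and $1/4$ in $W_2$.

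Under strong convexity, \citet{pedrotti} and \citet{paulin} obtain order one in $W_2$ from a Lipschitz gradient alone. For non-smooth strongly convex potentials, \citet{fh} prove order $1/2$ for the subgradient scheme. \citet{xin} reach complexity $\widetilde O(\eps^{-1})$ for a Moreau--Yosida scheme with exact proximal maps, when $u$ is the sum of a smooth strongly convex function and a convex Lipschitz one. Their proof, like ours, converts a second-order stationary residual into a Wasserstein bound through a Poisson equation. Without convexity, the nearest non-smooth result is that of \citet{sgtula}. In Section~\ref{sec:ex} we raise its order from $1/4$ to $1/2$ for the same algorithm, and to $1$ after a change of denominator. For general bounded measurable drifts, \citet{bj} prove order $1/2$ in total variation on finite time intervals, and order one up to a logarithm under a condition on the divergence of the drift.

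As far as we know, Theorem~\ref{thm:main} is the first order-one Wasserstein bound for non-convex potentials with discontinuous gradient, even for exact gradients and no taming. The improvement concerns the order in $\la$ and the hypotheses on $u$. We do not track the dependence of $C$ and $c$ on $d$ and $\beta$, and our proof does not make it polynomial. Several of the works above give explicit constants, and in that respect they remain more informative in their own settings. Likewise, for $p=2$ we use six moments of the oracle, where \citet{paulin} need four.

Correcting the invariant density and solving a Poisson equation are classical devices for smooth coefficients \citep{talay,mst}. The new ingredients are a correction which makes sense for a Lipschitz density (Definition~\ref{def:nu}), and the cancellation \eqref{eq:cancel} that it satisfies. The symmetrization behind this cancellation is in the spirit of the commutator estimate of \citet{cet}. Other borrowed tools are credited where they are used.

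\section{Preliminary estimates}\label{sec:prelim}

Assumptions~\ref{A1} and~\ref{A2} are in force in this section. The lemmas are proved in Appendix~\ref{app:prelim}. The change of variable $\theta\mapsto\sqrt\beta\,\theta$ replaces $\beta$ by $1$, $u$ by $\beta u(\cdot/\sqrt\beta)$ and $H_\la$ by $\sqrt\beta H_\la(\cdot/\sqrt\beta,\cdot)$. It preserves both assumptions, with new constants. We therefore take $\beta=1$ and $u(0)=0$, and write $\pi,\pi^\la$ for $\pi_\beta,\pi_\beta^\la$. From now on $x,y,z$ denote points of $\R^d$, except when we discuss neural networks.

The first lemma reduces the problem to a stationary one.

\begin{lemma}\label{lem:harris}
For $0<\la\le\la_{\max}$ and every finite signed measure $\mu$ of total mass zero,
\[
\|\mu P^n\|_{V_p}\le Ce^{-c\la n}\|\mu\|_{V_p}.
\]
The kernel $P$ has a unique invariant law $\pi^\la$. Moreover $\pi^\la(V_p)\le C$ and $\E V_p(\theta_n^\la)\le C\,\E V_p(\theta_0)$.
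\end{lemma}

In the rest of the preliminary estimates, $\la$ is below a threshold $\la_1$ which depends only on the parameters listed in Theorem~\ref{thm:main}. Put
\[
s=\sqrt\la,\qquad R=\log^2(1/\la),\qquad w(x)=(1+|x|\wedge R)^l,\qquad \Lambda=(1+R)^l,\qquad q=\frac p{p-1}\in(1,2].
\]
As $\la\to0$, $\Lambda$ grows more slowly, and $e^{cR}$ faster, than every power of $1/\la$.

\begin{definition}\label{def:local}
Let $\Pi$ be the projection onto the closed ball of radius $R$ about the origin, and set
\[
v(x)=u(\Pi x)+|x-\Pi x|,\qquad \rho=\frac{e^{-v}}{\int e^{-v}},\qquad \|f\|=\|f\|_{L^q(\rho)} .
\]
Let $\hP(x,\cdot)$ be the law of $x-\la\hH(x)+\sqrt{2\la}\,\xi_1$, where
\[
\hH(x)=\begin{cases}H_\la(x,X_0)\ind_{\{|H_\la(x,X_0)|\le1/s\}},&|x|\le R,\\ \nabla v(x),&|x|>R.\end{cases}
\]
We set $\nabla v=0$ where $v$ is not differentiable.
\end{definition}

\begin{lemma}\label{lem:rho}
The following hold.
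\begin{enumerate}
\item[(a)] $|\nabla v|\le Cw$, $\ \rho(x)+\pi(x)\le Ce^{-|x|/2}$ and $\|\rho-\pi\|_{V_p}\le Ce^{-R/4}$.
\item[(b)] $\min_{a\in\R}\|f-a\|\le C\|\nabla f\|$ for bounded Lipschitz $f$.
\item[(c)] If $\omega=w^a\rho^b$ with $|a|\le3$ and $|b|\le1$, then $\omega(x+sz)\le e^{|z|/8}\omega(x)$ for all $x,z$. Moreover,
\begin{equation}\label{eq:incr}
|\rho(x+sz)-\rho(x)|\le Cs|z|e^{|z|/8}(w\rho)(x+tsz)\quad\text{for every }t\in[0,1].
\end{equation}
\end{enumerate}
\end{lemma}

We use two consequences repeatedly. By (a), every power of $w$ has $\rho$-integral at most $C$. By (c), the translation $\tau_zf=f(\cdot+sz)$ has norm at most $e^{|z|/8}$ on $L^1(\omega)$ and on $L^q(\omega)$. Hence, by Minkowski's inequality,
\begin{equation}\label{eq:conv}
|k(z)|\le Ce^{-|z|}\quad\Longrightarrow\quad f\mapsto\int k(z)\,\tau_zf\dd z\ \text{ has norm at most $C$ on $L^1(\omega)$ and $L^q(\omega)$.}
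\end{equation}

Let $Q=e^{\la\Delta}$ and $Q^{1/2}=e^{\la\Delta/2}$, so that $Qf(x)=\E f(x+\sqrt{2\la}\,\xi_1)$. For a smooth $\rho$, the one-step error $\rho(\hP\ph)-\rho(\ph)$ is of order $\la^2$. When $\rho$ is only Lipschitz and two derivatives of $\ph$ are available, direct estimates give only $\la^{3/2}$, which leads to order $1/2$. We therefore replace $\rho$ by a nearby density.

\begin{definition}\label{def:nu}
Let $\mathfrak m(t)=t/(e^t-1)$. Let $M$ and $\widetilde M$ be the Fourier multipliers with symbols $\mathfrak m(t)$ and $e^{t/2}\mathfrak m(t)$, where $t=\la|\zeta|^2$ and $\zeta$ is the frequency. The corrected density is $\nu=M\rho$.
\end{definition}

\begin{lemma}\label{lem:kernel}
Each of $M$ and $\widetilde M$ has the form $f\mapsto\int k(z)\,\tau_zf\dd z$, where $k$ is real, even, smooth and independent of $\la$, with $\int k=1$ and $|k(z)|+|\nabla k(z)|\le Ce^{-|z|}$. On bounded Borel functions,
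\begin{equation}\label{eq:ident}
M(Q-I)=\la\Delta Q,\qquad \widetilde M(Q-I)=\la\Delta Q^{1/2}.
\end{equation}
\end{lemma}

The next lemma is the central step. Pointwise, we can only bound $\nu-\rho$ at order $\sqrt\la$. Nevertheless its product with the rough field $\nabla v$ is of order $\la$ in a weak sense. The reason is the relation $\nabla v=-\nabla\rho/\rho$.

\begin{lemma}\label{lem:nu}
The function $\nu$ is a probability density with $|\nu-\rho|\le Csw\rho$ and $\rho/2\le\nu\le2\rho$. For bounded Lipschitz $f$ and for $\psi\in C^2_b(\R^d)$,
\begin{align}
|\nu(f)-\rho(f)|&\le C\la\,\rho(w|\nabla f|),\label{eq:nurho}\\
\Big|\int(\nu-\rho)\ip{\nabla v}{\nabla\psi}\dd x\Big|&\le C\la\,\rho\big(w^2|\nabla^2\psi|+w^3|\nabla\psi|\big).\label{eq:cancel}
\end{align}
\end{lemma}

It follows that $\nu$ is almost invariant. For bounded Borel $\ph$, let $\err(\ph)=\nu(\hP\ph)-\nu(\ph)$.

\begin{lemma}\label{lem:defect}
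For bounded Borel $\ph$ and $\chi=Q^{1/2}\ph$,
\begin{align}
|\hP\ph-Q\ph|&\le C\la\,w\,Q|\nabla\chi|,\label{eq:PQ}\\
|\err(\ph)|&\le C\la^{1+\alpha}\rho(w^3|\nabla\chi|)+C\la^2\rho(w^2|\nabla^2\chi|).\label{eq:defect}
\end{align}
\end{lemma}

We shall apply \eqref{eq:defect} to $\la\sum_{j<n}\hP^j\ph$, so we need two derivatives of a smoothed version of this sum. The first derivative is controlled by the seminorm
\[
D(\ph)=s^{-1}\sup_{|z|\le1}\|\tau_z\ph-\ph\| ,
\]
and the second by a weighted Calder\'on--Zygmund inequality.

\begin{lemma}\label{lem:energy}
For bounded Borel $\ph$,
\begin{gather}
\|\nabla Q^{1/2}\ph\|\le CD(\ph),\qquad |\err(\ph)|\le C\la D(\ph),\label{eq:Dbasic}\\
\la\sum_{j\ge0}e^{c\la j}D(\hP^j\ph)^2\le C\|\ph\|^2,\qquad
\la\sum_{j\ge0}D(\hP^j\ph)+\sup_{n\ge0}\|\hP^n\ph\|\le C\|\ph\|.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:cz}
For smooth $\chi$, $\ \|w^{-1}\nabla^2\chi\|\le C\big(\|w^{-1}\Delta\chi\|+\|\nabla\chi\|\big)$.
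\end{lemma}

Finally we record two known transport inequalities. Part (a) follows from \citet[Theorem~6.15]{villani}. Part (b) is a form of an inequality of \citet{peyre} for $p=2$ and of \citet{ledoux} for general $p$; we include a proof of the version we need.

\begin{lemma}\label{lem:transport}
Let $\mu,\mu'$ be probability measures with finite $p$-th moments.
\begin{enumerate}
\item[(a)] $W_p(\mu,\mu')\le2\|\mu-\mu'\|_{V_p}^{1/p}$.
\item[(b)] If $\mu$ has a density and $|\mu(f)-\rho(f)|\le a\|\nabla f\|$ for all bounded Lipschitz $f$, then $W_p(\mu,\rho)\le pa$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of main results}

We first treat the localized chain and then remove the localization.

\begin{proposition}\label{prop:hat}
The kernel $\hP$ has an invariant law $\hpi$ such that $|\hpi(\ph)-\nu(\ph)|\le C\la^\alpha\|\ph\|$ for all bounded Borel $\ph$.
\end{proposition}

\begin{proof}
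Fix $n$, and put $\Phi=\la\sum_{j<n}\hP^j\ph$ and $\chi=Q^{1/2}\Phi$. Lemma~\ref{lem:energy} gives
\[
\|\nabla\chi\|\le CD(\Phi)\le C\|\ph\| .
\]
Since $(\hP-I)\Phi=\la(\hP^n\ph-\ph)$, the second identity in \eqref{eq:ident} reads
\[
\Delta\chi=\widetilde Mg,\qquad g=\la^{-1}(Q-I)\Phi=\hP^n\ph-\ph-\la^{-1}(\hP-Q)\Phi .
\]
By \eqref{eq:PQ}, \eqref{eq:conv} and \eqref{eq:energy},
\[
\|w^{-1}g\|\le\|\hP^n\ph\|+\|\ph\|+C\|\nabla\chi\|\le C\|\ph\| .
\]
Applying \eqref{eq:conv} to $\widetilde M$ with $\omega=w^{-q}\rho$ gives $\|w^{-1}\Delta\chi\|\le C\|\ph\|$. Lemma~\ref{lem:cz} then yields $\|w^{-1}\nabla^2\chi\|\le C\|\ph\|$. By \eqref{eq:defect} and H\"older's inequality,
\begin{equation}\label{eq:alln}
|\nu\hP^n(\ph)-\nu(\ph)|=\la^{-1}|\err(\Phi)|
\le C\|w^3\|_{L^p(\rho)}\big(\la^\alpha\|\nabla\chi\|+\la\|w^{-1}\nabla^2\chi\|\big)\le C\la^\alpha\|\ph\| .
\end{equation}
Lemma~\ref{lem:energy} also shows that
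\[
|\nu\hP^{j+1}(\ph)-\nu\hP^j(\ph)|=|\err(\hP^j\ph)|\le Ce^{-c\la j/2}\sup|\ph| .
\]
Hence $\nu\hP^n$ converges in total variation. Its limit $\hpi$ is invariant, and we let $n\to\infty$ in \eqref{eq:alln}.
\end{proof}

\begin{proposition}\label{prop:remove}
$\|\hpi-\pi^\la\|_{V_p}\le C\la^p$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:hat} and monotone convergence, $\hpi(f)\le C\|f\|$ for all Borel $f\ge0$. In particular $\hpi$ has a density and finite moments.

Let $|x|\le R$ and $Y=|H_\la(x,X_0)|$. When they are driven by the same data and noise, the steps of $P$ and $\hP$ from $x$ agree on $\{Y\le1/s\}$. Markov's inequality and Assumption~\ref{A2}(i) give
\begin{align*}
\|\delta_xP-\delta_x\hP\|_{V_p}&\le C\,\E\big[(V_p(x)+\la^pY^p)\ind_{\{Y>1/s\}}\big]\\
&\le C\big(V_p(x)s^{2p+2}+\la^ps^{p+2}\big)\E Y^{2p+2}\le C\la^{p+1}V_p(x)w(x)^{2p+2}.
\end{align*}
For $|x|>R$ the same norm is at most $PV_p(x)+\hP V_p(x)\le CV_p(x)$. Since $\hpi=\hpi\hP$, Lemma~\ref{lem:rho}(a) yields
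\[
\|\hpi P-\hpi\|_{V_p}\le C\la^{p+1}\|V_pw^{2p+2}\|+C\|V_p\ind_{\{|x|>R\}}\|\le C\la^{p+1}+Ce^{-R/8}\le C\la^{p+1}.
\]
By Lemma~\ref{lem:harris}, $\pi^\la-\hpi=\sum_{j\ge0}(\hpi P-\hpi)P^j$, and the norm of this sum is at most $C\la^{-1}\la^{p+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tusla}}]
Let $\la<\la_1$ and let $f$ be bounded and Lipschitz. Apply Proposition~\ref{prop:hat} to $f-a$, where $a$ is the minimizer in Lemma~\ref{lem:rho}(b). Together with \eqref{eq:nurho} and H\"older's inequality, this gives
\[
|\hpi(f)-\rho(f)|\le|\hpi(f)-\nu(f)|+|\nu(f)-\rho(f)|\le C\la^\alpha\|\nabla f\| .
\]
By Lemma~\ref{lem:transport}, Proposition~\ref{prop:remove} and Lemma~\ref{lem:rho}(a),
\[
W_p(\pi^\la,\pi)\le W_p(\pi^\la,\hpi)+W_p(\hpi,\rho)+W_p(\rho,\pi)\le C\la+C\la^\alpha+Ce^{-R/(4p)}\le C\la^\alpha .
\]
For $\la_1\le\la\le\la_{\max}$ the same bound holds with a larger $C$, because $\pi^\la(V_p)+\pi(V_p)\le C$. Finally, Lemmas~\ref{lem:harris} and~\ref{lem:transport}(a) give
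\[
W_p(\law(\theta^\la_n),\pi^\la)\le Ce^{-c\la n}\big(\E V_p(\theta_0)\big)^{1/p},
\]
which proves \eqref{eq:main}. The corollary follows from Proposition~\ref{prop:verify} and Remark~\ref{rem:source}, since $W_p$ increases with $p$.
\end{proof}

Theorems~\ref{thm:lower}--\ref{thm:tv} are deduced in Appendix~\ref{app:main}.

\section{Multilayer neural networks}\label{sec:nn}

Networks with bounded smooth activations satisfy \eqref{eq:reg} by \citet[Proposition~4]{tusla}, so the results above apply to them. We now consider a continuous, piecewise affine activation $\sigma$ with finitely many pieces, such as ReLU or leaky ReLU.

For a data point $x=(z,y)\in\R^{m-1}\times\R$, a network with $N$ hidden layers computes
\[
z_0=z,\qquad z_i=\sigma(\mathsf W_iz_{i-1}+b_i)\quad(1\le i\le N),\qquad \mathfrak N(\theta,z)=\ip{\phi}{z_N}+b_{N+1},
\]
where $\sigma$ acts coordinatewise. The parameter $\theta$ collects $\phi$ and all the $\mathsf W_i$ and $b_i$. For $\eta\in(0,1)$, let
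\[
u(\theta)=\E\big(Y-\mathfrak N(\theta,Z)\big)^2+\frac{\eta}{2r+2}|\theta|^{2r+2},\qquad X_0=(Z,Y).
\]
Let $G(\theta,x)$ be the output of back-propagation for the loss $(y-\mathfrak N(\theta,z))^2$, that is, the formal chain rule with the left derivative of $\sigma$. Put $H(\theta,x)=G(\theta,x)+\eta\theta|\theta|^{2r}$.

\begin{proposition}\label{prop:nn}
Let $r>N$, $p\ge2$ and $\E|X_0|^{4p+4}<\infty$. Then Assumption~\ref{A3} and \eqref{eq:reg} hold with $r_0=N$ and $K(x)=C(1+|x|)^2$. Consequently $\mathrm{TUSLA}_1$ satisfies, for all $\la\in(0,1]$ and $n\ge0$,
\[
W_p\big(\law(\theta^\la_n),\pi_\beta\big)\le C\la+Ce^{-c\la n}\big(\E V_p(\theta_0)\big)^{1/p}.
\]
\end{proposition}

\begin{remark}
The law of $X_0$ may be the empirical measure of a finite training set. Averaging then does not remove the jumps of $G$, and $u$ need not be semi-convex. Already the function $t\mapsto(1-\max(t,0))^2$ has a concave kink at $0$. Such objectives lie outside the hypotheses of the earlier results in Table~\ref{tab:comp}.
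\end{remark}

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:main} applies to other schemes as well. To check Assumption~\ref{A2}(iii), let $\delta$ be the increment of \eqref{eq:scheme} from $\theta$ and let $b=V_1(\theta)$. Since $|\nabla^2V_p|\le CV_1^{p-2}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
PV_p(\theta)\le b^p+p\,b^{p-2}\ip{\theta}{\E\delta}+C\big(b^{p-2}\,\E|\delta|^2+\E|\delta|^p\big).
\end{equation}

\subsection{SGLD with a rough gradient}

Let $H_\la=H$ satisfy Assumption~\ref{A3} with $r=0$, and let $\E K(X_0)^{2p+2}<\infty$. Then
\begin{equation}\label{eq:linear}
\ip{\theta}{\E\delta}\le-\la(cb^2-C),\qquad \E|\delta|^j\le C(\la^2b^j+\la)\quad(j=2,p).
\end{equation}
By \eqref{eq:taylor}, Assumption~\ref{A2} holds with $\alpha=1$ for small $\la$. So SGLD has order one in $W_p$.

For instance, take $d=1$, exact gradients and $u(\theta)=\theta^2/2+\int_0^\theta\sin(1/t)\dd t$. The bias is $O(\la)$ in every $W_p$. By Theorem~\ref{thm:tv} it is not $O(\la)$ in total variation, because $u'$ has unbounded variation near $0$.

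\subsection{The tamed subgradient algorithm}

Let $h$ be a Borel version of $\nabla u$ which satisfies the inequalities of Assumption~\ref{A1} everywhere. Fix $a>0$, put $g(\theta)=h(\theta)-a\theta$ and let
\[
H_\la(\theta)=a\theta+\frac{g(\theta)}{(1+\la^\alpha|g(\theta)|^{2\alpha})^{1/(2\alpha)}},\qquad\alpha\in\{1/2,1\}.
\]
The case $\alpha=1/2$ is the algorithm SG-TULAu of \citet{sgtula}. The vector $H_\la(\theta)$ is a convex combination of $a\theta$ and $h(\theta)$, and $\la|H_\la(\theta)|\le\la a|\theta|+\sqrt\la$. Hence \eqref{eq:linear} holds. Also $|H_\la-h|\le\la^\alpha|g|^{1+2\alpha}$. Theorem~\ref{thm:main} therefore gives order $\alpha$ in every $W_p$ for small $\la$, without semi-convexity or convexity at infinity.

\section{Conclusions}

For stable Langevin schemes with dissipative potentials, the long-time Wasserstein error is at most of the order of the stepsize plus the taming error, however rough the gradient is. This gives the exact order $1/2$ for TUSLA and the exact order $1$ for its square-root variant. The upper bounds apply to ReLU networks trained on finite samples. We leave open whether the constants can be made polynomial in the dimension and in the Poincar\'e constant of $\pi_\beta$.

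\appendix
\section{Proofs}

\subsection{Complementary details to Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:verify}}]
Assumptions~\ref{A1} and~\ref{A2}(i) are immediate. Part (ii) holds with $l=6r+1$, because
\begin{equation}\label{eq:tamebias}
0\le1-1/T_\la(\theta)\le T_\la(\theta)-1\le\la^\alpha|\theta|^{4\alpha r}.
\end{equation}

For (iii), let $b=V_1(\theta)$ and $a=b^{2r}/T_\la(\theta)$. From $\max(1,\sqrt\la|\theta|^{2r})\le T_\la(\theta)\le1+\sqrt\la|\theta|^{2r}$ we get $1/2\le a\le C\la^{-1/2}$. Since $|H_\la(\theta,x)|\le CK(x)ab$, the increment $\delta$ satisfies
\[
\ip{\theta}{\E\delta}\le-\la(cab^2-C),\qquad
\E|\delta|^j\le C(\la ab)^j+C\la^{j/2}\le C\la\big(\sqrt\la\,ab^j+1\big)\quad(j=2,p).
\]
By \eqref{eq:taylor},
\[
PV_p(\theta)\le b^p-\la a(c-C\sqrt\la)b^p+C\la b^{p-2}.
\]
Using $a\ge1/2$ and Young's inequality, we obtain (iii) with $V=V_p$ for all $\la$ up to some $\la_0>0$.

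Now assume \eqref{eq:reg} and let $\la\in[\la_0,1]$. For $|\theta|\ge1$ we have $\la_0/2\le\la|\theta|^{2r}/T_\la(\theta)\le1$, and hence
\[
\big(\E|\theta+\delta|^p\big)^{1/p}\le(1-\eta\la_0/2)|\theta|+C|\theta|^{1-2(r-r_0)}+C .
\]
For $|\theta|\le1$ the left side is at most $C$. Thus $PV_p\le(1-c)V_p+C\le(1-c\la)V_p+(C/\la_0)\la$.
\end{proof}

\subsection{Complementary details to Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:harris}}]
We follow the proof of Harris' theorem by \citet{hm}, with an overlap estimate which is uniform in $\la$. Assumption~\ref{A2}(iii) gives $P^nV\le(1-A\la)^nV+b_0$, where $b_0=B/A$. With $J=\lceil1/\la\rceil$ and $\gamma=e^{-A}$, we have $P^JV\le\gamma V+b_0$. Put $S=4b_0/(1-\gamma)$.

\emph{Overlap.} Let $V(x)\le S$ and consider the Gaussian chain
\[
Y_j=(1-j/J)x+\sqrt{2\la}\,(\xi_1+\dots+\xi_j),\qquad0\le j\le J .
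\]
Its terminal law $\Gamma$ does not depend on $x$. The chain rule and the convexity of relative entropy give
\[
\mathrm{KL}(\Gamma\,\|\,\delta_xP^J)\le\sum_{j<J}\frac{\E|\la H_\la(Y_j,X_0)-x/J|^2}{4\la}\le C_1,
\]
where we used Assumption~\ref{A2}(i) and $1\le\la J\le2$. Let $f_x$ be the density of $\delta_xP^J$ with respect to $\Gamma$. Since $\Gamma(\log^+f_x)\le\Gamma(f_x)=1$, we have $\Gamma(\log^-f_x)\le C_1+1$. If also $V(y)\le S$, Jensen's inequality gives
\[
\Gamma(f_x\wedge f_y)\ge\exp\big(-\Gamma(\log^-f_x+\log^-f_y)\big)\ge\eps_0:=e^{-2C_1-2}.
\]

\emph{Contraction.} Let $\kappa=\eps_0/(2b_0)$, $\|\mu\|_*=|\mu|(1+\kappa V)$ and $U=V(x)+V(y)$. For all $x,y$,
\[
\|\delta_xP^J-\delta_yP^J\|_*\le2-2\eps_0\ind_{\{U\le S\}}+\kappa(\gamma U+2b_0).
\]
The right side equals $2-\eps_0+\kappa\gamma U$ if $U\le S$, and is at most $2+\kappa(1+\gamma)U/2$ if $U>S$. In both cases it is at most $\gamma_1(2+\kappa U)$, with $\gamma_1<1$ independent of $\la$. For $\mu\neq0$ of mass zero, integrate against $\mu^+(\mathrm dx)\mu^-(\mathrm dy)/\mu^+(\R^d)$ to obtain $\|\mu P^J\|_*\le\gamma_1\|\mu\|_*$.

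The norms $\|\cdot\|_*$ and $\|\cdot\|_{V_p}$ are equivalent and $P^nV_p\le CV_p$, so the first claim follows. It implies that $\delta_xP^n$ converges in $\|\cdot\|_{V_p}$ to a limit which does not depend on $x$. This limit is the unique invariant law, and $\pi^\la(V)\le b_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rho}}]
(a) The maps $\Pi$ and $x\mapsto|x-\Pi x|$ are $1$-Lipschitz, so $|\nabla v|\le Lw+1$. Almost everywhere, $\ip{x}{\nabla v}\ge A|x|^2-B$ for $|x|<R$ and $\ip{x}{\nabla v}=|x|$ for $|x|>R$. Hence, with $B_1=B+1/(4A)$,
\begin{equation}\label{eq:radial}
\ip{x}{\nabla v(x)}\ge|x|-B_1\quad\text{a.e.}
\end{equation}
On each fixed ball, $|v|\le C$. Integrating \eqref{eq:radial} along almost every ray and using continuity gives $v(x)\ge|x|/2-C$. The same holds for $u$. Thus both normalizing constants lie in $[c,C]$, and the density bounds follow. As $u=v$ on $B(0,R)$, we have $\int V_p|e^{-u}-e^{-v}|\le Ce^{-R/4}$, which gives the last bound.

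(b) This is the Lyapunov argument of \citet{bbcg}, carried out in $L^q$. Let $F(x)=x/V_1(x)$. By \eqref{eq:radial},
\[
\ip{F}{\nabla v}-\dv F\ge\frac{|x|-B_1-d}{V_1(x)}\ge\frac12-C\ind_O
\]
for a fixed ball $O$. Multiply by $|f|^q\rho$ and integrate by parts:
\[
\tfrac12\|f\|^q\le C\int_O|f|^q\rho+\int\ip{F}{\nabla|f|^q}\rho\le C\int_O|f|^q\rho+q\|f\|^{q-1}\|\nabla f\| .
\]
After subtracting a constant we may assume $\int_Of\dd x=0$. Since $c\le\rho\le C$ on $O$, the Poincar\'e inequality on $O$ gives $\int_O|f|^q\rho\le C\|\nabla f\|^q$. Young's inequality completes the proof.

(c) The function $\log\omega$ is $C\Lambda$-Lipschitz, and $Cs\Lambda\le1/8$ for small $\la$. For \eqref{eq:incr}, note that $|\nabla\rho|\le Cw\rho$ a.e.\ and that $w\rho$ is continuous. So the left side is at most $Cs|z|$ times the maximum of $w\rho$ on the segment $[x,x+sz]$. Now apply the first claim with $\omega=w\rho$.
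\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kernel}}]
By scaling, it suffices to consider $\la=1$. The poles of $\mathfrak m$ are $2\pi ij$ for integers $j\ne0$. Let $\zeta=a+ib\in\mathbb C^d$ with $|b|\le3/2$, and let $t=\sum_j\zeta_j^2=|a|^2-|b|^2+2i\ip ab$. If $\operatorname{Re}t=0$, then $|t|\le2|b|^2<2\pi$. Both symbols therefore extend holomorphically to this tube, where they are bounded by $Ce^{-|a|^2/4}$. In the Fourier inversion formula for $k(z)$ or $\nabla k(z)$, shift the contour by $iz/|z|$. This gives the bound $Ce^{-|z|}$. The symbols are real and even on $\R^d$ and equal $1$ at the origin, which gives the other properties.

Both sides of each identity in \eqref{eq:ident} are convolutions with integrable kernels. Their symbols agree because $\mathfrak m(t)(e^{-t}-1)=-te^{-t}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nu}}]
Let $k$ be the kernel of $M$ and $k_s=s^{-d}k(\cdot/s)$. Then $\int\nu=1$ and
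\begin{equation}\label{eq:numinus}
\nu(x)-\rho(x)=\int k_s(x-y)\big(\rho(y)-\rho(x)\big)\dd y .
\end{equation}
By \eqref{eq:incr} with $t=0$, $|\nu-\rho|\le Csw\rho$. This is at most $\rho/2$ for small $\la$. Below we write $y=x+sz$ and $x_t=x+tsz$.

\emph{Proof of \eqref{eq:nurho}.} Since $k_s$ is even,
\[
\nu(f)-\rho(f)=-\frac12\iint k_s(x-y)\big(\rho(x)-\rho(y)\big)\big(f(x)-f(y)\big)\dd x\dd y .
\]
For a.e.\ $(x,z)$ we have $|f(x)-f(y)|\le s|z|\int_0^1|\nabla f(x_t)|\dd t$. By \eqref{eq:incr},
\[
|\nu(f)-\rho(f)|\le Cs^2\int|z|^2e^{-7|z|/8}\int_0^1\!\!\int(w\rho|\nabla f|)(x_t)\dd x\dd t\dd z\le C\la\,\rho(w|\nabla f|).
\]

\emph{Proof of \eqref{eq:cancel}.} Put $F=\nabla\psi/\rho$ and $U=|\nabla^2\psi|+w|\nabla\psi|$. The field $F$ is locally Lipschitz, $|\nabla F|\le CU/\rho$ a.e., and $U/\rho$ is continuous. As $\nabla v=-\nabla\rho/\rho$, the integral in \eqref{eq:cancel} equals $-\mathcal J$, where by \eqref{eq:numinus}
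\begin{align*}
\mathcal J&=\iint k_s(x-y)\big(\rho(y)-\rho(x)\big)\ip{\nabla\rho(x)}{F(x)}\dd x\dd y\\
&=-\frac12\iint k_s(x-y)\,\big\langle F(x),\nabla_x\big(\rho(x)-\rho(y)\big)^2\big\rangle\dd x\dd y .
\end{align*}
We integrate by parts in $x$. To justify this, note that the field $x\mapsto k_s(x-y)(\rho(x)-\rho(y))^2F(x)$ is locally Lipschitz. By Lemma~\ref{lem:rho}(c), this field and each term of its divergence are bounded by a multiple of $\rho(y)e^{-|z|/2}$, where the multiple may depend on $\la$ and $\psi$. Hence
\[
\mathcal J=\frac12\iint\big(\rho(x)-\rho(y)\big)^2\Big(\ip{\nabla k_s(x-y)}{F(x)}+k_s(x-y)\dv F(x)\Big)\dd x\dd y .
\]
Since $\nabla k_s$ is odd, exchanging $x$ and $y$ in the first term gives
\[
\mathcal J=\iint\big(\rho(x)-\rho(y)\big)^2\Big(\frac14\ip{\nabla k_s(x-y)}{F(x)-F(y)}+\frac12k_s(x-y)\dv F(x)\Big)\dd x\dd y .
\]
We now use three bounds, the last of which holds for every $t\in[0,1]$:
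\begin{gather*}
|\nabla k_s(x-y)|\le Cs^{-d-1}e^{-|z|},\qquad |F(x)-F(y)|\le Cs|z|\int_0^1\frac{U}{\rho}(x_t)\dd t,\\
\big(\rho(x)-\rho(y)\big)^2\le Cs^2|z|^2e^{|z|/4}(w\rho)^2(x_t).
\end{gather*}
They show that the first term contributes at most
\[
Cs^2\int|z|^3e^{-3|z|/4}\int_0^1\!\!\int(w^2U\rho)(x_t)\dd x\dd t\dd z\le C\la\,\rho(w^2U).
\]
The second term satisfies the same estimate, by the last bound with $t=0$ and $|\dv F|\le CU/\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:defect}}]
Let $\widehat h(x)=\E\hH(x)$. For small $\la$,
\begin{equation}\label{eq:Hhat}
\la|\hH(x)|\le s,\qquad \E|\hH(x)|^2\le Cw(x)^2,\qquad |\widehat h-\nabla v|\le C\la^\alpha w^3\ \text{ a.e.}
\end{equation}
The last bound follows from Assumption~\ref{A2}(i),(ii) and $\E\big[|H_\la|\ind_{\{|H_\la|>1/s\}}\big]\le\la\,\E|H_\la|^3$.

Put $\psi=Q\ph=Q^{1/2}\chi$, so that $\hP\ph(x)=\E\psi(x-\la\hH(x))$. For $|a|\le s$ we have $|y+a|^2\ge|y|^2/2-\la$. Thus the kernel of $Q^{1/2}$, shifted by $a$, is at most $C$ times the kernel of $Q$. It follows that
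\begin{equation}\label{eq:sup}
\sup_{|a|\le s}|\nabla^j\psi(x+a)|\le C\,Q|\nabla^j\chi|(x),\qquad j=1,2 .
\end{equation}
With \eqref{eq:Hhat} and Taylor's formula, this gives \eqref{eq:PQ} and
\[
\big|\hP\ph-Q\ph+\la\ip{\widehat h}{\nabla\psi}\big|\le C\la^2w^2\,Q|\nabla^2\chi| .
\]
Next, the symmetry of $M$, identity \eqref{eq:ident} and an integration by parts give
\[
\nu(Q\ph-\ph)=\rho\big(M(Q-I)\ph\big)=\la\,\rho(\Delta\psi)=\la\,\rho\big(\ip{\nabla v}{\nabla\psi}\big).
\]
Combining the last two displays,
\[
|\err(\ph)|\le\la\Big|\int(\rho-\nu)\ip{\nabla v}{\nabla\psi}\dd x\Big|
+\la\,\nu\big(|\widehat h-\nabla v||\nabla\psi|\big)+C\la^2\nu\big(w^2Q|\nabla^2\chi|\big).
\]
By \eqref{eq:cancel}, \eqref{eq:Hhat}, \eqref{eq:sup} and $\nu\le2\rho$, this is at most
\[
C\la^{1+\alpha}\rho(w^3Q|\nabla\chi|)+C\la^2\rho(w^2Q|\nabla^2\chi|).
\]
By \eqref{eq:conv}, $Q$ is bounded on $L^1(w^3\rho)$ and on $L^1(w^2\rho)$. This proves \eqref{eq:defect}.
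\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:energy}}]
\emph{Step 1: consequences of the definition of $D$.} Split $z$ into $\lceil|z|\rceil$ equal parts and use the bound on translations. This gives
\begin{equation}\label{eq:chain}
\|\tau_z\ph-\ph\|\le(1+|z|)e^{|z|/8}sD(\ph)\le Ce^{|z|/4}sD(\ph).
\end{equation}
Let $\chi=Q^{1/2}\ph$. The derivatives of the Gaussian density have integral zero, so pointwise
\begin{equation}\label{eq:point}
|\chi-\ph|+s|\nabla\chi|+s^2|\nabla^2\chi|\le C\int e^{-|z|}|\tau_z\ph-\ph|\dd z .
\end{equation}
Hence $\|\chi-\ph\|\le CsD(\ph)$ and $\|\nabla\chi\|\le CD(\ph)$. Applying Lemma~\ref{lem:rho}(b) to $\chi$, we get
\begin{equation}\label{eq:dpoinc}
[\ph]:=\min_{a\in\R}\|\ph-a\|_{L^q(\nu)}\le CD(\ph).
\end{equation}

\emph{Step 2: a crude bound on $\err$.} Let $\eps=\Lambda^3(\la^\alpha+s)$, which tends to $0$ with $\la$. By \eqref{eq:defect} and \eqref{eq:point}, every bounded Borel $f$ satisfies
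\[
|\err(f)|\le C\eps\la s^{-1}\int e^{-|z|}\rho(|\tau_zf-f|)\dd z .
\]
Taking $f=\ph$ and using \eqref{eq:chain} completes the proof of \eqref{eq:Dbasic}. For $f=|\ph|^q$, H\"older's inequality gives
\[
\rho(|\tau_zf-f|)\le q\|\tau_z\ph-\ph\|\big(\|\tau_z\ph\|+\|\ph\|\big)^{q-1}\le Ce^{3|z|/8}sD(\ph)\|\ph\|^{q-1}.
\]
Therefore
\begin{equation}\label{eq:crude}
|\err(|\ph|^q)|\le C\eps\la D(\ph)\|\ph\|^{q-1}.
\end{equation}

\emph{Step 3: dissipation.} Define $\mathcal I(\ph)$ by
\[
\mathcal I(\ph)^q=\iint|\ph(y)-\hP\ph(x')|^q\,\hP(x',\mathrm dy)\,\nu(\mathrm dx').
\]
We claim that $sD(\ph)\le C\mathcal I(\ph)$. For $|z|\le1$, the triangle inequality gives
\[
|\ph(x+sz)-\ph(x)|^q\le Cs^{-d}\int_{B(x,s)}\Big(|\ph(x+sz)-\hP\ph(x')|^q+|\ph(x)-\hP\ph(x')|^q\Big)\dd x' .
\]
Integrate against $\rho(x)\dd x$, and use $\rho(x)\le C\nu(x')$ for $|x-x'|\le s$:
\[
\|\tau_z\ph-\ph\|^q\le C\int s^{-d}\int_{B(x',2s)}|\ph(y)-\hP\ph(x')|^q\dd y\ \nu(\mathrm dx').
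\]
Since $\la|\hH|\le s$, the density of $\hP(x',\cdot)$ is at least $cs^{-d}$ on $B(x',2s)$. The claim follows.

\emph{Step 4: one-step contraction.} We use the martingale convexity inequality of \citet{rx}: for $1<q\le2$, a random variable $Y\in L^q$ and a sub-$\sigma$-field $\mathcal F$,
\[
\|\E[Y|\mathcal F]\|_{L^q}^2+(q-1)\|Y-\E[Y|\mathcal F]\|_{L^q}^2\le\|Y\|_{L^q}^2 .
\]
For $q=2$ this is Pythagoras' theorem. The quantities $[\ph]$, $[\hP\ph]$ and $D(\ph)$ do not change when a constant is added to $\ph$, so we may assume $[\ph]=\|\ph\|_{L^q(\nu)}$. Apply the inequality to $Y=\ph(y)$ under $\nu(\mathrm dx)\hP(x,\mathrm dy)$, with $\mathcal F$ generated by $x$. By Step~3 and \eqref{eq:crude},
\[
[\hP\ph]^2+c\la D(\ph)^2\le\big([\ph]^q+\err(|\ph|^q)\big)^{2/q}\le\big([\ph]+C\eps\la D(\ph)\big)^2\le[\ph]^2+C\eps\la D(\ph)^2 .
\]
The second inequality uses $(1+t)^{2/q}\le(1+t)^2$ for $t\ge0$, and the third uses \eqref{eq:dpoinc}. For small $\la$ the last term is absorbed on the left. Using \eqref{eq:dpoinc} again, we find $c>0$ such that
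\begin{equation}\label{eq:onestep}
[\hP\ph]^2+c\la D(\ph)^2\le(1-c\la)[\ph]^2 .
\end{equation}

\emph{Step 5: summation.} Apply \eqref{eq:onestep} to $\hP^j\ph$, multiply by $(1-c\la)^{-j-1}$ and sum over $j$. The sum telescopes and gives the first bound in \eqref{eq:energy}. The Cauchy--Schwarz inequality then gives $\la\sum_jD(\hP^j\ph)\le C\|\ph\|$. Finally, by \eqref{eq:onestep} and \eqref{eq:Dbasic},
\[
\|\hP^n\ph\|_{L^q(\nu)}\le2[\hP^n\ph]+|\nu(\hP^n\ph)|\le2[\ph]+|\nu(\ph)|+\sum_{j<n}|\err(\hP^j\ph)|\le C\|\ph\| .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cz}}]
The interior estimate of \citet[Theorem~9.11]{gt} states that, for $1<q<\infty$ and smooth $f$,
\[
\|\nabla^2f\|_{L^q(B(0,1))}\le C\big(\|\Delta f\|_{L^q(B(0,2))}+\|f\|_{L^q(B(0,2))}\big).
\]
Subtract the mean of $f$, use the Poincar\'e inequality on $B(0,2)$ and rescale. For every $x$ we obtain
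\[
\int_{B(x,1/w(x))}|\nabla^2\chi|^q\dd y\le C\int_{B(x,2/w(x))}\big(|\Delta\chi|^q+w(x)^q|\nabla\chi|^q\big)\dd y .
\]
If $|x-y|\le2$, then $3^{-l}\le w(y)/w(x)\le3^l$. If $|x-y|\le2/w(x)$, then also $|v(x)-v(y)|\le C$, so $\rho(x)$ and $\rho(y)$ are comparable. For fixed $y$, it follows that
\[
B\big(y,3^{-l}/w(y)\big)\subset\{x:|x-y|<1/w(x)\}\subset\{x:|x-y|<2/w(x)\}\subset B\big(y,2\cdot3^l/w(y)\big).
\]
Multiply the local estimate by $w(x)^{d-q}\rho(x)$ and integrate over $x$. Fubini's theorem gives
\[
\rho\big(w^{-q}|\nabla^2\chi|^q\big)\le C\rho\big(w^{-q}|\Delta\chi|^q+|\nabla\chi|^q\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transport}(b)}]
For bounded Lipschitz $f$, let $f_0=f$ and
\[
f_t(x)=\inf_y\Big\{f(y)+\frac{|x-y|^p}{p\,t^{p-1}}\Big\},\qquad0<t\le1 .
\]
This Hopf--Lax function is bounded and Lipschitz in $(t,x)$, and $\partial_tf_t=-|\nabla f_t|^q/q$ a.e.\ \citep[Section~3.3]{evans}. Let $\mu_t=\mu+(1-t)^p(\rho-\mu)$, so that $\mu_t\ge(1-t)^p\rho$. Put $g(t)=(1-t)^{p-1}\|\nabla f_t\|$. Since $(p-1)q=p$,
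\begin{align*}
\mu(f_1)-\rho(f)&=\int_0^1\Big(p(1-t)^{p-1}(\mu-\rho)(f_t)-\frac1q\,\mu_t(|\nabla f_t|^q)\Big)\dd t\\
&\le\int_0^1\Big(pa\,g(t)-\frac{g(t)^q}{q}\Big)\dd t\le\frac{(pa)^p}{p}.
\end{align*}
By Kantorovich duality, the supremum of the left side over $f$ is $W_p(\mu,\rho)^p/p$.
\end{proof}

\subsection{Proof of main results}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Apply Corollary~\ref{cor:tusla} with $p=2r+3$. Then $\pi_\beta^\la(V_p)\le C$ and $W_p(\pi_\beta^\la,\pi_\beta)\le C\la^\alpha$. For fixed $\la$, $H_\la$ grows at most linearly in $\theta$. So the stationarity of the second moment gives
\[
2\pi_\beta^\la(f/T_\la)=\la\int\E|H_\la(\theta,X_0)|^2\,\pi^\la_\beta(\mathrm d\theta)+\frac{2d}\beta\ge\frac{2d}\beta .
\]
An integration by parts gives $\pi_\beta(f)=d/\beta$. Hence
\[
\pi^\la_\beta(f)-\pi_\beta(f)\ge\pi_\beta^\la\big(f\,(1-1/T_\la)\big).
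\]
The nonnegative function $\la^{-\alpha}(1-1/T_\la)$ converges locally uniformly to $|\theta|^{4\alpha r}/(2\alpha)$. Also, $f$ is continuous and nonnegative outside a ball, and $\pi^\la_\beta\to\pi_\beta$ weakly. Inserting a compactly supported cutoff which equals $1$ on that ball, and then letting it increase to $1$, we get
\[
\liminf_{\la\to0}\frac{\pi^\la_\beta(f)-\pi_\beta(f)}{\la^\alpha}\ge\frac{\pi_\beta(f|\theta|^{4\alpha r})}{2\alpha}
=\frac{d+4\alpha r}{2\alpha\beta}\,\pi_\beta(|\theta|^{4\alpha r})=:\kappa>0 .
\]
The equality is another integration by parts.

It remains to replace $f$ by a Lipschitz function. Let $\vartheta$ be smooth, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. For $S\ge1$, the function $f_S=f\,\vartheta(\cdot/S)$ is Lipschitz, and a.e.
\[
|\nabla(f-f_S)(\theta)|\le C(1+|\theta|)^{2r+1}\ind_{\{|\theta|\ge S\}}\le CS^{-1}(1+|\theta|)^{p-1}.
\]
H\"older's inequality under a $W_p$-optimal coupling gives $|(\pi^\la_\beta-\pi_\beta)(f-f_S)|\le CS^{-1}\la^\alpha$, with $C$ independent of $S$. Fix $S$ so that $C/S\le\kappa/2$. Then
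\[
\liminf_{\la\to0}\la^{-\alpha}W_1(\pi^\la_\beta,\pi_\beta)\ge\frac{\kappa}{2\operatorname{Lip}(f_S)}>0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
We split the excess risk as in \citet{raginsky}. Let $p=2r+2$. Then
\[
|u(\theta)-u(\theta')|\le C(1+|\theta|+|\theta'|)^{p-1}|\theta-\theta'| .
\]
H\"older's inequality, Lemma~\ref{lem:harris} and \eqref{eq:main} give
\[
|\E u(\theta^\la_n)-\pi_\beta(u)|\le C\big(\E V_p(\theta_0)\big)^{1-1/p}W_p\big(\law(\theta_n^\la),\pi_\beta\big)\le C\big(\la^\alpha+e^{-c\la n}\big)\E V_p(\theta_0).
\]

For the remaining term, write
\[
\beta\big(\pi_\beta(u)-u_\star\big)=-\int\pi_\beta\log\pi_\beta\dd\theta-\log\int e^{-\beta(u-u_\star)}\dd\theta .
\]
Since $\pi_\beta(\ip{\theta}{\nabla u})=d/\beta\le d$, dissipativity bounds $\pi_\beta(|\theta|^2)$ uniformly in $\beta\ge1$. Gaussian laws maximize entropy at a given second moment, so the first term is bounded above uniformly in $\beta$. Let $\theta_\star$ be a minimizer of $u$ and let $L_\star$ be the Lipschitz constant of $u$ on $B(\theta_\star,1)$. Restricting the last integral to $B(\theta_\star,1/\beta)$ shows that it is at least $e^{-L_\star}\beta^{-d}\operatorname{vol}B(0,1)$. Thus $\beta(\pi_\beta(u)-u_\star)\le d\log\beta+C_0$.
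\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tv}}]
We use the normalization of Section~\ref{sec:prelim} and may assume $\la<\la_1$. Propositions~\ref{prop:hat} and~\ref{prop:remove} give $\|\pi^\la-\nu\|_{\TV}\le C\la$. The first claim follows, because $\|\nu-\rho\|_{\TV}\le Cs$ by Lemma~\ref{lem:nu} and $\|\rho-\pi\|_{\TV}\le C\la$ by Lemma~\ref{lem:rho}.

Since $M$ is bounded on $L^1(\R^d)$ uniformly in $\la$, we also have $\|\pi^\la-M\pi\|_{\TV}\le C\la$. So we must decide when $\|M\pi-\pi\|_{L^1}=O(\la)$. Write $M-I=\la\Delta M_0$, where $M_0$ has symbol
\[
\frac{1-\mathfrak m(t)}t=\int_0^1e^{-at}\dd a+\frac{e^{-t}-\mathfrak m(t)}t,\qquad t=\la|\zeta|^2 .
\]
The first term is the symbol of a mixture of Gaussians, and the second is a Schwartz function of $s\zeta$. Their sum equals $1/2$ at $t=0$. Hence $M_0f=\int k_0(z)\tau_zf\dd z$ for a fixed $k_0\in L^1$ with $\int k_0=1/2$.

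If $\Delta\pi$ is a finite measure, then $\|M\pi-\pi\|_{L^1}\le\la\|k_0\|_{L^1}\|\Delta\pi\|_{\TV}$. Conversely, for $\ph\in C_c^\infty$,
\[
\la^{-1}(M\pi-\pi)(\ph)=\pi(M_0\Delta\ph)\longrightarrow\tfrac12\pi(\Delta\ph)\qquad(\la\to0).
\]
So an $O(\la)$ bound implies $|\pi(\Delta\ph)|\le C\sup|\ph|$, which means that $\Delta\pi$ is a finite measure.
\end{proof}

\subsection{Complementary details to Section~\ref{sec:nn}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nn}}]
The activation has bounded slopes. By induction, $|z_i|\le C(1+|z|)(1+|\theta|)^i$, and the formal derivative of $z_i$ in $\theta$ is bounded by $C(1+|z|)(1+|\theta|)^{i-1}$. The same bounds hold for $\mathfrak N$ with $i=N+1$. Hence
\[
|G(\theta,x)|\le C(1+|x|)^2(1+|\theta|)^{2N+1},
\]
which is \eqref{eq:reg} with $r_0=N$.

It remains to show that $h=\nabla u$ a.e. Fix $x$, and regard the pieces of $\sigma$ as defined on intervals which are open on the left and closed on the right. For each assignment of an affine piece to each neuron, all pre-activations become polynomials in $\theta$. Consider the finitely many differences between such a polynomial and a breakpoint of $\sigma$. The zero sets of those differences which are not identically zero form a closed null set. Near a point outside this set, every difference has a constant sign in $\{-,0,+\}$. By induction over the layers, the piece used by each neuron is then locally constant. So the loss coincides near this point with a polynomial whose gradient is $G(\cdot,x)$.

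The loss is locally Lipschitz in $\theta$, so $G(\cdot,x)$ is its weak gradient. By Fubini's theorem, $h$ is the weak gradient of the continuous function $u$. As $h$ is locally bounded, $u$ is locally Lipschitz and $\nabla u=h$ a.e. The final claim follows from Corollary~\ref{cor:tusla}.
\end{proof}

\end{document}
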